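# Noise alone does not make pathwise policy evaluation easy beyond two dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robertson, Newton and Szepesvári (2026) showed that uniformly elliptic noise places the value function of a smooth policy in a Matérn reproducing kernel Hilbert space (RKHS), and used this to estimate the value all along a fresh trajectory. Their bound depends, through the RKHS norm, on derivatives of the closed-loop coefficients. We ask how far this dependence can be removed. Suppose that the drift and reward are bounded, the noise has ellipticity ratio $K$, and no bound on derivatives is given. Count both simulator calls and simulated time. In dimensions $d\le2$, accuracy $\varepsilon$ at fixed confidence costs at most $(K/\varepsilon)^C$. In every dimension $d\ge3$, for large $K$ and small $\varepsilon$, the minimax cost lies between

$$(1/\varepsilon)^{\exp(c\sqrt K)}\qquad\text{and}\qquad(1/\varepsilon)^{\exp(CK^{d-1})}.$$

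The lower bound holds with zero drift, a fixed known smooth reward, and resets to arbitrary states. Even from a single known initial state, small constant error and failure probability require cost $\exp(\exp(c\sqrt K))$. The same example shows that no bounded kernel gives uniformly bounded RKHS norms to the value functions of all smooth policies.

**Keywords:** Continuous time reinforcement learning, minimax lower bounds, uniform ellipticity, Krylov–Safonov theory, kernel methods.

## 1. Introduction

Fixing a feedback policy in a controlled stochastic differential equation (SDE) leaves a diffusion

$$dX_t=\mu(X_t)\,dt+a(X_t)^{1/2}\,dW_t,\qquad X_0\sim\rho, \tag{1}$$

on $\mathbb R^d$. Policy evaluation is the problem of estimating, from simulated trajectories, the value function

$$v(x)=\mathbb E_x\int_0^\infty e^{-t}r(X_t)\,dt. \tag{2}$$

Robertson et al. (2026) observe that, when the covariance $a$ is uniformly elliptic, $v$ has two more derivatives than $r$. Their algorithm, TAR, then uses kernel ridge regression to estimate $v$ accurately along a fresh trajectory. The constant in their regularity estimate depends on derivatives of $\mu$ and $a$, and therefore on derivatives of the policy. This matters for the intended application to policy improvement, because the policies that an algorithm generates need not have any prescribed smoothness.

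It is natural to seek a version of their theorem whose constants depend on the noise alone. We show that an efficient version exists in dimensions one and two. From dimension three onwards, every such version is doubly exponential in a power of the ellipticity ratio, whatever kernel or algorithm it uses.

The reason is geometric. If the noise is $K$ times stronger along a segment than across it, the state travels to an end of the segment without straying, except with probability $e^{-c\sqrt K}$. Such segments behave like wires, and in three dimensions networks of wires can pass each other without touching. We build three disjoint networks that branch towards a common Cantor set. The first carries the state from fine scales to a positive reward, and the second carries it to a negative reward. The third carries a fresh trajectory down to the finest scale, at a place that the learner has probably never seen.

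### Contributions

- For $d\ge3$ and large $K$, we construct one smooth control problem whose value functions, over all smooth policies, are unbounded in the RKHS of every bounded kernel (Theorem 6).
- For this problem we prove that every algorithm needs cost $(1/\varepsilon)^{\exp(c\sqrt K)}$ to reach a small pathwise error $\varepsilon$, for a suitable known initial distribution. At constant accuracy, a doubly exponential bound holds from a single known initial state (Theorem 7).
- We give an upper bound of the same form, with $K^{d-1}$ in place of $\sqrt K$, and a polynomial upper bound for $d\le2$ (Theorem 10). These follow from known regularity estimates. The lower bounds are the main contribution.

### Related literature

Our problem and accuracy criterion come from Robertson et al. (2026). Their inspiration, Yin et al. (2022), assumes that one feature map approximates the values of all policies. Theorem 6 gives a lower bound on the size of such a map for diffusions. Mou (2025, 2026) also obtains statistical benefits from ellipticity. The policy evaluation guarantees of Mou (2025) concern an integrated Sobolev error and assume bounded derivatives of the coefficients. Belomestny (2026) studies when noise helps in estimating the optimal value at one state of a discrete time problem.

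On the analytic side, Krylov and Safonov (1979) gave estimates that depend only on ellipticity, and Mooney (2019) obtained the quantitative form that we use. Safonov (1987) showed by a point singularity that the Hölder exponent can be arbitrarily small in dimension three. Le, Sun and Tran (2026) showed that interior $W^{1,1}$ estimates fail there. For equations in divergence form, Guerra (2026) constructed solutions with exponentially small Hölder exponent. These examples are the closest earlier work, and they concern particular norms of a solution. A statistical lower bound needs more: very many places where the value can be changed independently, without any effect that is observable elsewhere, and a trajectory that reaches them.

Several of our tools are borrowed. The wire barrier adapts the standard solution $e^{\sqrt Kx}\cos y$, which shows that Harnack constants are exponential (see Mosconi, 2017). Assembling examples from thin barriers is suggested by Mooney (2019, Remark 2.2). Replacing a history-dependent control by a feedback control with the same occupation measure is the mimicking idea of Krylov and of Gyöngy (1986). The sign-flipping argument is Assouad's method.

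## 2. Preliminaries and problem formulation

We write $\mathbb B(x,R)$ for the closed Euclidean ball, $a:H=\operatorname{tr}(aH)$, and $|F|$ for the Lebesgue measure of a set $F$ or the size of a finite set. The discount rate is one. The dimension $d$, a horizon $T>0$ and a radius $B>0$ are fixed. Unless they are called absolute, constants may depend on $d,T,B$.

**Assumption 1 (Noise alone)** *The functions $\mu,a,r$ are $C^\infty$, the law $\rho$ is supported in $\mathbb B(0,B)$, and*

$$|\mu|\le1,\qquad |r|\le1,\qquad K^{-1}I\preceq a\preceq I .$$

Every such instance satisfies the regularity hypotheses of Robertson et al. (2026), but the sizes of the derivatives are unrestricted. The value function is smooth, satisfies $|v|\le1$, and solves

$$v=r+\mu\cdot\nabla v+\tfrac12\,a:D^2v. \tag{3}$$

**Assumption 2 (Simulator and cost)** *In each call the learner chooses a starting state and a stopping time $\tau$. It observes the trajectory up to $\tau$ and the rewards along it, at cost $1+\tau$. Under* local access *the starting state is a fresh draw from $\rho$ or a previously observed state. Under* random access *it is arbitrary.*

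The cost of a learner on a class of instances is its largest expected total cost. As in Robertson et al. (2026, Section 5), the learner knows the closed-loop dynamics only through the simulator. Our lower bounds allow random access, and our upper bounds use local access.

**Definition 1 (Pathwise accuracy)** *A learner with measurable output $\hat v$ is $(\varepsilon,\delta)$-accurate if, for an independent trajectory $X$ of (1),*

$$P\big(\exists t\in[0,T]:\ |X_t|\le B\ \text{ and }\ |\hat v(X_t)-v(X_t)|>\varepsilon\big)\le\delta .$$

The guarantee for TAR implies a statement of this form with $\delta=\delta_{\rm fail}+\delta_{\rm leave}$.

## 3. Elliptic PDE Theory

We use two published estimates whose constants do not involve derivatives of the coefficients.

**Theorem 2 (Weak Harnack inequality: Theorem 2.5 of Mooney (2019))** *Let $d\ge2$ and $K^{-1}I\preceq a\preceq I$. If $u>0$ is $C^2$ and $a:D^2u\le0$ on $\mathbb B(0,4)$, then for $t\ge2$,*

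$$\big|\{u\ge2^{64d^2K}u(0)\,t\}\cap\mathbb B(0,\tfrac12)\big|\le|\mathbb B(0,\tfrac12)|\;t^{-(2dK)^{1-d}/8}.$$

**Theorem 3 (Hitting estimate: Krylov and Safonov (1979); Section V.7 of Bass (1998))** *Consider a driftless diffusion with $I/4\preceq a\preceq I$ on $\mathbb B(x,3R)$, started in $\mathbb B(x,R)$. Let $F\subset\mathbb B(x,R/2)$ be a Borel set with at least half the measure of that ball. The diffusion hits $F$ before leaving $\mathbb B(x,3R)$ with probability at least $p_d>0$, where $p_d$ depends only on $d$.*

The following consequence of classical theory is proved in Appendix A.

**Proposition 4 (Regularity from noise alone)** *Let Assumption 1 hold.*

*(a) If $d\le2$, then $\|v\|_{H^2(\mathbb B(0,B))}\le CK^3$.*

*(b) If $d\ge3$, then $|v(x)-v(y)|\le C|x-y|^\alpha$ with $\alpha=\exp(-CK^{d-1})$.*

For $d\le2$, the space $H^2$ is a Matérn RKHS. In these dimensions, one kernel and one norm bound therefore serve all smooth policies.

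## 4. Limits of the Smoothing Effect

Let $d\ge3$ and $K\ge4$. Our control problem has zero drift and the compact convex action set

$$U=\{u\in\mathbb R^{3\times3}\text{ symmetric}:\ K^{-1}I\preceq u\preceq I,\ \operatorname{tr}u\ge1\}.$$

The action is the covariance of the first three coordinates. Any remaining coordinates are independent standard Brownian motions. The reward and the policies depend only on the first three coordinates and are $\mathbb Z^3$-periodic. A *smooth policy* thus means a $C^\infty$ map $a:\mathbb T^3\to U$. We identify $y\in\mathbb R^3$ with $(y,0)\in\mathbb R^d$.

**Proposition 5 (The hard family)** *There are absolute constants $C_0,c_1,c_2>0$ with the following property. For each sufficiently small $\ell>0$ there is a smooth reward $r$, with $|r|\le1$, such that the following holds for all $K\ge K_0(\ell)$ and $J\ge1$. Put*

$$\eta=C_0\exp(-10^{-4}\ell\sqrt K),\qquad \ell_J=(2/5)^J\ell,\qquad\varepsilon_J=c_2e^{-6\eta J}.$$

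*There are $8^J$ balls $D_z=\mathbb B(y_z,c_1\ell_J)\subset\mathbb R^3$, indexed by $z\in Z$ and more than $\ell_J/2$ apart, a smooth policy $a$ with value $v$, and smooth policies $a_\theta$ with values $v_\theta$, $\theta\in\{\pm1\}^Z$, such that:*

*(i) on $\mathbb T^3$, $a_\theta=a$ outside the balls, and $a_\theta|_{D_z}$ depends only on $\theta_z$;*

*(ii) $v_\theta=v+\theta_z\varepsilon_J$ on $\mathbb B(y_z,c_1\ell_J/2)$;*

*(iii) $\mathbb B(y_z,3c_1\ell_J)\subset\mathbb B(0,2\ell)$, and $I/4\preceq a_\theta\preceq I$ on $\mathbb B(y_z,3c_1\ell_J)$.*

The proof is in Appendix B. We fix $\ell\le B/6$, small enough in terms of $d,T,B$, and call the resulting control problem $\mathcal P_K$. Its reward does not depend on $K$ or $J$. Each closed-loop system can equally be read as a problem with a single action and an unknown diffusion coefficient.

Put $\varepsilon_0=\min(c_2,1)^2/4$. For $\varepsilon\le\varepsilon_0$ we will use

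$$J(\varepsilon)=\lfloor\log(1/\varepsilon)/(12\eta)\rfloor,\qquad\text{for which}\quad\varepsilon_{J(\varepsilon)}\ge c_2\sqrt\varepsilon>\varepsilon. \tag{4}$$

**Theorem 6 (No kernel serves all policies)** *Let $d\ge3$ and let $K$ be sufficiently large. Let $\mathcal V$ consist of the value functions of the smooth policies of $\mathcal P_K$, restricted to $\mathbb B(0,B)$.*

*(a) For $\varepsilon\le\varepsilon_0$, a linear space that approximates every member of $\mathcal V$ uniformly within $\varepsilon$ has dimension at least $(1/\varepsilon)^{\exp(c\sqrt K)}$.*

*(b) $\mathcal V$ is not a bounded subset of the RKHS of any bounded kernel.*

**Proof** Take $J=J(\varepsilon)$, so that $M:=8^J\ge(1/\varepsilon)^{\exp(c\sqrt K)}$.

If a linear space has dimension below $M$, some nonzero $b\in\mathbb R^Z$ satisfies $\sum_zb_zf(y_z)=0$ for all its members $f$. We may assume $\sum_zb_zv(y_z)\ge0$. Choosing $\theta_zb_z=|b_z|$ gives $\sum_zb_z(v_\theta-f)(y_z)\ge\varepsilon_J\|b\|_1$. This proves (a).

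Suppose that $\|v_\theta\|_{\mathcal H}\le\Lambda$ for all $\theta$, and that the kernel satisfies $k(x,x)\le1$. For uniformly random $\theta$,

$$M\varepsilon\le\mathbb E\sum_z\theta_zv_\theta(y_z)\le\Lambda\,\mathbb E\Big\|\sum_z\theta_zk(y_z,\cdot)\Big\|_{\mathcal H}\le\Lambda\sqrt M .$$

For large $K$ we have $\varepsilon\sqrt M\to\infty$ as $\varepsilon\to0$, which proves (b). ■

## 5. The cost of policy evaluation

### 5.1. Lower bound for all algorithms

Theorem 6 leaves open the possibility that a method unrelated to kernels does better. Our main result rules this out.

**Theorem 7 (Doubly exponential lower bound)** *Let $d\ge3$. There are constants $c,\delta_0,K_0>0$ such that the following holds for $K\ge K_0$ and $\varepsilon\le\varepsilon_0$. Consider learners that have random access and know both $r$ and $\rho$.*

*(a) For some $\rho$ supported in $\mathbb B(0,B)$, every learner that is $(\varepsilon,1/4)$-accurate for all smooth policies of $\mathcal P_K$ has cost at least $(1/\varepsilon)^{\exp(c\sqrt K)}$.*

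*(b) If $\rho$ is the point mass at $x_0=(0,\ell/40,0)$, every learner that is $(\varepsilon,\delta_0)$-accurate for all smooth policies of $\mathcal P_K$ has cost at least $\exp(\exp(c\sqrt K))$.*

The proof combines Proposition 5 with two further statements. The first limits what the learner can inspect.

**Proposition 8 (Few balls are visited)** *Run a learner of cost $n$ on $a_\theta$. Let $S$ be the set of $z$ for which a simulated trajectory, projected to $\mathbb T^3$, meets $D_z$. Then $\mathbb E|S|\le48n/\ell_J^2$.*

**Proof** Split each call whenever the first three coordinates have moved distance $\ell_J/4$ since the previous split. Each piece meets at most one ball. By optional stopping, the squared displacements of the pieces have expected sum at most $3\mathbb E\tau$. The expected number of pieces in the call is therefore at most $1+48\,\mathbb E\tau/\ell_J^2$. Sum over the calls. ■

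The second statement, proved in Appendix C, says that a fresh trajectory finds an uninspected ball.

**Proposition 9 (Descent)** *Let $\ell$ be sufficiently small, $K\ge K_0(\ell)$, and $J=\lfloor1/(100\eta)\rfloor$. The family in Proposition 5 can be chosen with the following additional property. Start the diffusion with policy $a$ at $x_0$. Let $\iota$ be the index of the first ball it hits before leaving $\mathbb B(0,3\ell)\subset\mathbb R^3$, if there is one. Then, for absolute constants $p,C>0$ and every $S\subset Z$,*

$$P(\iota\in Z\setminus S)\ge p-C\,7^{-J}|S| .$$

**Proof** [Proof of Theorem 7] Draw $\theta$ uniformly. Use the same Brownian motions and the same internal randomness of the learner for all $\theta$. By Proposition 5(i) and pathwise uniqueness,

$$\text{if } z\notin S,\text{ then reversing }\theta_z\text{ changes neither the observations, nor } S\text{, nor }\hat v. \tag{5}$$

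(a) Take $J=J(\varepsilon)$ and let $\rho$ be uniform on the points $y_z$. The two possible values of $v_\theta(y_z)$ differ by $2\varepsilon_J>2\varepsilon$. By (5), the error at time zero exceeds $\varepsilon$ with probability at least $\frac12(1-8^{-J}\mathbb E|S|)$. Accuracy forces $\mathbb E|S|\ge8^J/2$, so Proposition 8 gives

$$n\ge\ell_J^2\,8^J/96=\ell^2(32/25)^J/96 .$$

By (4), this is at least $(1/\varepsilon)^{\exp(c\sqrt K)}$ for large $K$.

(b) Take $J=\lfloor1/(100\eta)\rfloor$, so that $\varepsilon_J>\varepsilon_0$. Until the time $\tau$ at which it first hits a ball, the fresh trajectory does not depend on $\theta$ or on the learner's run. Suppose $n\le c'\ell_J^27^J$ for a small absolute constant $c'$. Propositions 8 and 9 give $P(\iota\in Z\setminus S)\ge p/2$.

On this event, condition on the learner's run, on the fresh trajectory up to $\tau$, and on all signs except $\theta_\iota$. By (5), $\theta_\iota$ is still uniform. Let $x\in\mathbb R^d$ have first three coordinates $y_\iota$ and remaining coordinates equal to those of $X_\tau$, and put $R=c_1\ell_J$.

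At every point of $\mathbb B(x,R/2)$, the error exceeds $\varepsilon$ for at least one value of $\theta_\iota$. For one of the two values, it therefore does so on at least half of the ball. By Theorem 3 and Proposition 5(iii), the trajectory hits that half with probability at least $p_d$. Altogether, with probability at least $pp_d/4$, the error exceeds $\varepsilon$ before the time $\tau'$ at which the first three coordinates leave $\mathbb B(0,3\ell)$.

Since $\operatorname{tr}a_\theta\ge1$, we have $\mathbb E\tau'\le9\ell^2$. By the Markov and Doob inequalities, the probability that $\tau'>T$, or that $X$ leaves $\mathbb B(0,B)$ before $\tau'$, is at most $9\ell^2/T+36d\ell^2/B^2$. We take $\ell$ small enough that this is less than $\delta_0:=pp_d/8$. The learner is then not $(\varepsilon,\delta_0)$-accurate. Hence an accurate learner has

$$n>c'\ell^2(28/25)^J\ge\exp(\exp(c\sqrt K)).\qquad■$$

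### 5.2. An upper bound with local access

**Theorem 10 (Upper bound)** *Let $\varepsilon,\delta\le1/2$. Under Assumption 1 there is an $(\varepsilon,\delta)$-accurate learner with local access whose cost is at most*

$$\delta^{-1}(K/\varepsilon)^C\quad\text{if }d\le2,\qquad\qquad\delta^{-1}(1/\varepsilon)^{\exp(CK^{d-1})}\quad\text{if }d\ge3 .$$

**Proof** Cover $\mathbb B(0,B)$ by $M$ closed cells on each of which $v$ oscillates by at most $\varepsilon/2$. By Proposition 4, and the embedding $H^2\subset C^{1/2}$ for $d\le2$, we can take $M=(K/\varepsilon)^C$ and $M=(1/\varepsilon)^{\exp(CK^{d-1})}$ in the two cases.

Run $N=\lceil2M/\delta\rceil$ trajectories of length $T$ from $\rho$. A cell with visiting probability $q$ is missed by all of them and then visited by the fresh trajectory with probability $q(1-q)^N\le1/N$. This happens for some cell with probability at most $\delta/2$.

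In each visited cell, choose an observed state. Average $\lceil32\varepsilon^{-2}\log(4M/\delta)\rceil$ discounted returns of length $\log(4/\varepsilon)$ from it, and use the average as $\hat v$ on the cell. By Hoeffding's inequality, all averages are within $\varepsilon/2$ of their target values with probability at least $1-\delta/2$. The total cost is at most $CM^2\varepsilon^{-3}/\delta$. ■

**Remark 11** *The last identity in the proof of Proposition 23 of Robertson et al. (2026) omits a factor $1/\lambda$, where $\lambda$ is the ridge parameter. The prefactor $\sqrt\epsilon$ in their Theorem 12, with $\epsilon$ the surprise threshold, should accordingly be $\sqrt{\epsilon/\lambda}$. As printed, the bound would give arbitrary accuracy at bounded cost as $\epsilon=\lambda\to0$. The corrected bound is consistent with Theorem 7, because the RKHS norms in our family are very large.*

## 6. Conclusions

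Uniform ellipticity by itself makes pathwise policy evaluation polynomial in $K$ and $1/\varepsilon$ exactly when $d\le2$. In higher dimensions, the dependence of TAR's guarantee on the smoothness of the closed-loop dynamics cannot be removed without a doubly exponential dependence on a power of $K$. A policy improvement scheme that relies on a uniform RKHS bound must therefore restrict either the policies or the way actions affect the noise.

We have not determined the power of $K$ in the inner exponent, which our bounds place between $1/2$ and $d-1$. For a single initial state, our lower bound does not grow as $\varepsilon\to0$. Our example also relies on rapid variation of the diffusion coefficient, and says nothing about problems in which only the drift varies rapidly.

## References

R. F. Bass. *Diffusions and Elliptic Operators*. Springer, 1998.

D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

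D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

A. Guerra. On the sharp Hölder exponent in the De Giorgi–Nash–Moser theory. arXiv:2606.28244, 2026.

I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71, 1986.

N. V. Krylov and M. V. Safonov. An estimate of the probability that a diffusion process hits a set of positive measure. *Soviet Mathematics Doklady*, 20, 1979.

N. Q. Le, Q. Sun, and H. V. Tran. Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three. arXiv:2608.13380, 2026.

C. Mooney. A proof of the Krylov–Safonov theorem without localization. *Communications in Partial Differential Equations*, 44, 2019. arXiv:1811.04914.

S. Mosconi. Optimal elliptic regularity: a comparison between local and nonlocal equations. arXiv:1707.08141, 2017.

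W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

S. Robertson, T. Newton, and C. Szepesvári. Continuous time policy evaluation is easier with noisy dynamics. In *Conference on Learning Theory*, PMLR 336:5598–5624, 2026.

M. V. Safonov. Unimprovability of estimates of Hölder constants for solutions of linear elliptic equations with measurable coefficients. *Matematicheskii Sbornik*, 132, 1987.

G. Talenti. Equazioni lineari ellittiche in due variabili. *Le Matematiche*, 21, 1966.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. In *Algorithmic Learning Theory*, 2022.

## Appendix A. Proof of Proposition 4

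(a) This is Bernstein's classical argument (see Talenti, 1966). Adding a dummy coordinate reduces $d=1$ to $d=2$. Diagonalising $a$ at a point shows that, for symmetric $H$,

$$K^2(a:H)^2\ge\frac{(a:H)^2}{\det a}\ge K^{-1}|H|^2+2\det H .$$

For $f\in C_c^\infty(\mathbb R^2)$ we have $\int\det D^2f=0$, so $\|D^2f\|_2\le K^{3/2}\|a:D^2f\|_2$.

Take $f=\zeta^2v$, where $\zeta$ is a cutoff equal to one on $\mathbb B(0,B)$. By (3), $\|a:D^2f\|_2\le C(1+\|\zeta\nabla v\|_2)$. Integration by parts gives

$$\|\zeta\nabla v\|_2^2=-\int v\Delta f-2\int\zeta v\,\nabla\zeta\cdot\nabla v\le C\|D^2f\|_2+C\|\zeta\nabla v\|_2 .$$

Thus $\|D^2f\|_2\le CK^{3/2}(1+\|D^2f\|_2^{1/2})$, which proves (a).

(b) Let $u$ solve $a:D^2u=0$ on $\mathbb B(0,5)$, with values in $(0,1)$. Replacing $u$ by $1-u$ if necessary, assume $u\ge1/2$ on half of $\mathbb B(0,1/4)$. Apply Theorem 2 about any $x\in\mathbb B(0,1/4)$, with $\log_2t=8(d+2)(2dK)^{d-1}$. It gives $u(x)\ge\gamma:=\exp(-CK^{d-1})$. So the oscillation of a solution shrinks by a factor $1-\gamma$ when the radius is divided by 20.

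On a ball of radius $R\le1/(4K)$, let $u$ solve $a:D^2u=0$ with boundary values $v$. Itô's formula for the squared distance to the centre bounds the mean exit time of (1) by $2KR^2$. By Girsanov's theorem, the relative entropy of the stopped process with respect to its driftless version is at most $K^2R^2$. Pinsker's inequality and (3) now give $|v-u|\le4KR^2+\sqrt2KR\le3KR$. Hence

$$\operatorname{osc}_{\mathbb B(x,R/20)}v\le(1-\gamma)\operatorname{osc}_{\mathbb B(x,R)}v+6KR .$$

Iterating from $R=1/(4K)$ yields $|v(x)-v(y)|\le C(K|x-y|)^{\gamma/3}$. Finally, $K^{\gamma/3}\le C$. ■

## Appendix B. Proof of Proposition 5, the hard family

We work on $\mathbb T^3$ and write $A_uf=\frac12u:D^2f-f$. A smooth solution of $A_av+r=0$ is the value function of $a$, by Itô's formula. In this appendix and the next, $c$ and $C$ are absolute. Put

$$\omega=(2/5)^{1/3},\qquad\kappa=10^{-4}\ell\sqrt K,\qquad C_0=\sup_{s\ge0}\big(\cosh\omega s-\tfrac14\cosh s\big)<\infty,$$

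so that $\eta=C_0e^{-\kappa}$. We take $\ell$ small and then $K$ large. In particular, $\eta+\ell\le10^{-12}$ and $\kappa\ge1000$.

### B.1. Three networks of wires

Let $\ell_j=(2/5)^j\ell$. Define *marks* of level $j$ and *colours* $0,+,-$ by

$$S_0^0=\{0\},\qquad S^0_{j+1}=S_j^0+\{\pm\tfrac35\ell_j\},\qquad S_j^+=S_j^0+\{\pm\tfrac76\ell_j\},\qquad S_j^-=S_j^0+\{\pm\tfrac87\ell_j\}.$$

The intervals $[b-\ell_j,b+\ell_j]$, $b\in S_j^0$, are at least $\ell_j$ apart. Their unions decrease to a Cantor set $\mathcal C$. Marks of level $j$ and colours $0,+,-$ lie at distances exactly $\ell_j/5$, $\ell_j/6$, $\ell_j/7$ from $\mathcal C$, respectively.

Let $0\le j<J$ and $i\in\{1,2,3\}$. A *wire* of colour $*$, level $j$ and *stage* $t=3j+i-1$ is any segment parallel to $e_i$ such that:

- its coordinates before $i$ are fixed at marks in $S^*_{j+1}$;
- its coordinates after $i$ are fixed at marks in $S_j^*$;
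- coordinate $i$ ranges over $[b-L_t,b+L_t]$ for some $b\in S_j^0$, where $L_t=\frac35\ell_j,\frac76\ell_j,\frac87\ell_j$ for the colours $0,+,-$.

We extend the $\pm$ wires of stage zero to closed loops around the torus.

Put $w_t=10^{-4}\ell\omega^t$ and $w=w_{3J-1}$. The *tube* of a wire is its open $1.02w_t$-neighbourhood. Its *halo* is its much larger open $\ell_j/300$-neighbourhood. Let $\mathcal U^*$ be the union of the tubes of colour $*$.

A *corner* of level $j$ and colour $\pm$ is a point of $(S_j^\pm)^3$. Let $Z=(S_J^0)^3$. For $z\in Z$, let $Q_z$ and $Q_z'$ be the open cubes centred at $z$ with half-sides $1.25\ell_J$ and $1.3\ell_J$. The cubes $Q_z$ lie in $\mathbb B(0,2\ell)$ and are at least $\ell_J/2$ apart.

**Lemma 12 (Geometry)**

*(a) Halos of different colours are disjoint.*

*(b) An endpoint of a $\pm$ wire of stage $t\ge1$ lies on a wire of the same colour and stage $t-1$, more than $2w_{t-1}$ from the ends of that wire. A corner of level $1\le j\le J$ lies in the same way on a wire of stage $3j-1$.*

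*(c) Every point in the halo of a level-$j$ wire has a coordinate at distance at least $\ell_j/20$ from $\mathcal C$.*

*(d) Only nine halos meet $Q'_z$. Their wires have stage $3J-1$, are parallel to $e_3$, and have $(x_1-z_1,x_2-z_2)/\ell_J$ equal to $(0,0)$, $(\pm\frac76,\pm\frac76)$ or $(\pm\frac87,\pm\frac87)$.*

**Proof** Comparing distances to $\mathcal C$ shows that marks of different colours and levels $j\le j'$ are at least $\ell_j/42$ apart. Any two axis-parallel segments in three dimensions share a fixed coordinate. Wires of different colours and levels $j\le j'$ are therefore at least $\ell_{j+1}/42=\ell_j/105$ apart, which gives (a). This is the step that fails in the plane.

Part (b) follows from the definition of a wire, because each mark in $S_{j+1}^\pm$ lies at least $\ell_j/12$ inside the corresponding level-$j$ range. Part (c) follows from $\ell_{j+1}/7-\ell_j/300>\ell_j/20$.

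For (d), a wire of any earlier stage has a fixed mark of some level $m\le J-1$. On its halo, that coordinate is at distance at least $\ell_m(1/7-1/120)>0.3\ell_J$ from $\mathcal C$. All coordinates of points in $Q'_z$ are within $0.3\ell_J$ of $\mathcal C$, so only last-stage wires remain. Those associated with other level-$J$ intervals in $x_1$ or $x_2$, or with another level-$(J-1)$ interval in $x_3$, are too far away. ■

Choose a smooth reward $r$ that depends only on $x_3$ and has $|r|\le1$. It equals $\pm1$ within $\ell/300$ of $S_0^\pm$, and vanishes farther than $\ell/100$ from $S_0^+\cup S_0^-$. Then $r=0$ on every $Q_z$.

### B.2. Barriers

We describe the colour $+$. The colour $-$ is treated identically, with $-r$ in place of $r$.

Let $U(x)=U$ for $x\in\mathcal U^+$, and $U(x)=\{I/2\}$ otherwise. Call $f$ a *subsolution* at $x$ if

$$\max_{u\in U(x)}A_uf(x)+r(x)>0 .$$

The left side is lower semicontinuous in $x$, so on a compact set the inequality holds with a uniform margin.

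**Lemma 13 (Smooth gluing)** *Let $\varphi$ be a smooth subsolution on $\mathbb T^3$. Let $f$ be smooth near a compact set $D$ and a subsolution on $D$, with $f<\varphi$ on $\partial D$. Then there are smooth subsolutions that equal $\varphi$ off $D$ and approximate $\max(\varphi,f)$ uniformly from above on $D$.*

**Proof** By Sard's theorem, after adding an arbitrarily small positive constant to $f$ we may assume that $0$ is a regular value of $\psi=f-\varphi$. Choose a smooth convex $\vartheta$ with $\vartheta(y)=\max(y,0)$ for $|y|\ge1$ and $\vartheta''>0$ on $(-1,1)$. On $D$ put $\varphi_s=\varphi+s\vartheta(\psi/s)$. For small $s$ this equals $\varphi$ near $\partial D$.

Only points with $|\psi|<s$ need checking. There, $\varphi_s$ is within $s$ of both $\varphi$ and $f$, and $|\nabla\psi|$ is bounded below independently of $s$. With $\lambda=\vartheta'(\psi/s)$,

$$D^2\varphi_s=(1-\lambda)D^2\varphi+\lambda D^2f+s^{-1}\vartheta''(\psi/s)\,\nabla\psi\nabla\psi^\top .$$

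The last term is positive semidefinite. By the uniform margin, there is $\lambda_0>0$ such that, for all small $s$, the action for $\varphi$ works when $\lambda\le\lambda_0$ and the action for $f$ works when $\lambda\ge1-\lambda_0$. In between, $\vartheta''$ is bounded below. The last term then dominates, and the action $I/2$ works. ■

Define amplitudes

$$g_0=\tfrac12,\qquad g_{t+1}=(1-\eta-\ell\omega^t)g_t,\qquad h_0=\tfrac12,\qquad h_j=g_{3j-1}\quad(j\ge1).$$

Since $L_t\le2.2\ell\omega^t$ and $g_t\ge\omega^t/2$, we have

$$2L_t^2\le10\ell^2\omega^{2t}<\ell\omega^tg_t. \tag{6}$$

The recursion also gives

$$h_j\ge(1-3\cdot10^{-12})h_{j-1},\qquad h_J\ge\tfrac12e^{-6\eta J-8\ell}. \tag{7}$$

**Lemma 14 (Ordered barriers)** *There are smooth functions $\varphi_\pm$, and smooth policies $a^\pm$ equal to $I/2$ off $\mathcal U^\pm$, such that:*

*(i) $A_{a^\pm}\varphi_\pm\pm r>0$;*

*(ii) $\varphi_++\varphi_-<0$;*

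*(iii) $\varphi_\pm\ge-3h_J$ on each $Q_z$, and $\varphi_\pm\ge h_J/8$ at distance $1.04w$ from each level-$J$ corner of colour $\pm$;*

*(iv) $\varphi_\pm\le-2.8h_J$ outside the halos of colour $\pm$.*

**Proof** We glue finitely many pieces.

*Step 1: the pieces are subsolutions.* The first piece is the constant $-3h_0=-3/2$ on $\mathbb T^3$. It is a subsolution because $r\ge-1$.

For a wire of stage $t\ge1$, let $\xi\in[-L_t,L_t]$ be the axial coordinate and $\varrho$ the distance to the axis. On the cylinder $\varrho\le1.01w_t$ define

$$f=g_t\big[1-e^{-\kappa}\cos(\xi/L_t)\cosh(\kappa\varrho/w_t)\big]-2(L_t^2-\xi^2). \tag{8}$$

Use the action $u_i=K^{-1}I+(1-K^{-1})e_ie_i^\top$, where $e_i$ is the direction of the wire. The transverse Laplacian satisfies

$$K^{-1}\Delta_\perp\cosh(\kappa\varrho/w_t)\le\frac{2\kappa^2}{Kw_t^2}\cosh(\kappa\varrho/w_t)=2\omega^{-2t}\cosh(\kappa\varrho/w_t). \tag{9}$$

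By (6), $2\omega^{-2t}\le L_t^{-2}$, so $\frac12u_i:D^2f\ge2$. Since $f-r\le3/2$, the piece is a subsolution.

For $t=0$, omit the cosine and the quadratic term from (8). Here $r=1$, and (9) gives $A_{u_1}f+r\ge1/2$.

For a corner $p$ of level $1\le j\le J$, put $R_j=0.99w_{3j-1}$. Then $R_j/\ell_j$ lies between $1.3\cdot10^{-4}$ and $1.4\cdot10^{-4}$. On the shell $R_j\le|x-p|\le11\ell_j$ define

$$f=-3h_{j-1}+\tfrac72h_jR_j^2\big(|x-p|^{-2}-(10\ell_j)^{-2}\big). \tag{10}$$

We have $f\le h_j/2$. Since $\Delta|x|^{-2}=2|x|^{-4}$, we also have $\frac14\Delta f\ge ch_j/\ell_j^2\ge c/(2\ell^2)\ge2$. This piece is therefore a subsolution with action $I/2$.

Order the pieces as follows. The constant comes first. Then, for $j=0,\dots,J-1$, come the level-$j$ wires in order of stage, followed by the corners of level $j+1$.

*Step 2: a lower bound at each level.* Let $F_0=\mathbb T^3$. For $j\ge1$, let $F_j$ be the union of the balls $\mathbb B(p,9\ell_j)$ over the level-$j$ corners. We claim that the maximum of the pieces up to and including these corners is at least $-3h_j$ on $F_j$.

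On $\mathbb B(p,R_j)$, the piece of the stage-$(3j-1)$ wire through $p$ is defined, by Lemma 12(b), and is at least

$$h_j(1-e^{-\kappa/100}-\ell)\ge0.9h_j. \tag{11}$$

On the rest of $\mathbb B(p,9\ell_j)$, the piece (10) is at least $-3h_{j-1}+10^{-10}h_j\ge-3h_j$, by (7). This proves the claim.

For $j\ge1$, the level-$j$ wires and the level-$(j+1)$ corners lie within $\frac73\sqrt3\,\ell_j<4.1\ell_j$ of a level-$j$ corner. Since $11\ell_{j+1}=4.4\ell_j$, the domains of their pieces lie in $F_j$. For $j=0$ this is trivial. Also $Q_z\subset F_J$.

*Step 3: on its boundary, each piece is strictly below an earlier piece.* On the lateral boundary of a level-$j$ cylinder,

$$f\le g_t(1-e^{\kappa/100}/4)<-3h_j .$$

On the outer sphere of a level-$j$ shell, $f<-3h_{j-1}$. Step 2 covers both cases. On the inner sphere, compare $f\le h_j/2$ with (11).

It remains to consider a point on an end cap of a stage-$t$ cylinder. Put $s=\kappa\varrho/w_t$. By Lemma 12(b), the point lies in a stage-$(t-1)$ cylinder, within $\varrho$ of its axis. Writing $\tilde f$ for the piece of that cylinder, we have

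$$\tilde f\ge g_{t-1}(1-e^{-\kappa}\cosh\omega s)-2L_{t-1}^2,\qquad f\le g_t-\tfrac14g_{t-1}e^{-\kappa}\cosh s .$$

By the definition of $C_0$ and by (6),

$$\tilde f-f\ge g_{t-1}-g_t-\eta g_{t-1}-2L_{t-1}^2=\ell\omega^{t-1}g_{t-1}-2L_{t-1}^2>0 .$$

*Step 4: the two colours are ordered.* A piece of level $j$ is at most $h_j$. Outside the halo of its own wire it is at most $-2.9h_j$, wherever it is defined. Here the wire of a corner is the stage-$(3j-1)$ wire through it.

Suppose that two pieces of opposite colours and levels $j\le j'$ have nonnegative sum at $x$. The level-$j$ piece is then at least $-h_j$ at $x$, so $x$ lies in the halo of its wire. By Lemma 12(c), some coordinate of $x$ is at least $\ell_j/20$ from $\mathcal C$.

If $j'\ge1$, all coordinates on the domain of the other piece are within $12\ell_{j'}$ of $\mathcal C$. Hence $j'\le j+5$ in every case, and $h_{j'}>h_j/2$. By Lemma 12(a), the other piece is at most $-2.9h_{j'}<-h_j$ at $x$. This is a contradiction. Sums involving a constant piece are at most $-1$. By compactness, all sums of pieces of opposite colours are bounded above by a negative number.

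*Step 5: gluing.* Apply Lemma 13 to the pieces in order, with sufficiently small errors. This gives subsolutions $\varphi_\pm$. Step 4 gives (ii) and (iv). Step 2 gives the first part of (iii). The second part follows from (10), since $\frac72(0.99/1.04)^2-3>0.17$.

At each point, choose an action in $U(x)$ that works on a neighbourhood. When the point lies in $\mathcal U^\pm$, take the neighbourhood inside $\mathcal U^\pm$. As $U$ is convex, a partition of unity combines these actions into $a^\pm$ satisfying (i). ■

### B.3. A policy whose value lies between the barriers

Let $a^0$ be any smooth policy equal to $I/2$ off $\mathcal U^0$. For Proposition 5 alone, $a^0=I/2$ suffices. Put $s=h_J/100$, and choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[s,\infty)$. For $y\in\mathbb R$ define

$$\mathbf a(x,y)=a^0+\chi(\varphi_+-y)(a^+-a^0)+\chi(\varphi_-+y)(a^--a^0). \tag{12}$$

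By Lemma 14(ii), at most one of the cutoffs is nonzero, so $\mathbf a(x,y)\in U$.

For a Hölder continuous $f$, let $\Phi(f)$ be the unique classical solution $v$ of $A_{\mathbf a(\cdot,f)}v+r=0$ on $\mathbb T^3$. The maximum principle gives $|v|\le1$. The Krylov–Safonov estimate (Gilbarg and Trudinger, 2001, Corollary 9.24) gives $\|v\|_{C^\alpha}\le\Lambda$, with $\alpha\in(0,1)$ and $\Lambda$ depending only on $K$.

Thus $\Phi$ maps the compact convex set $\{\|f\|_{C^\alpha}\le\Lambda\}\subset C(\mathbb T^3)$ into itself. It is continuous, by Schauder estimates and uniqueness. By Schauder's fixed point theorem it has a fixed point $v$, which is smooth by repeated use of Schauder estimates. So $a=\mathbf a(\cdot,v)$ is a smooth policy with value $v$, and $a=I/2$ outside all tubes.

Suppose that $\varphi_+-v$ had a maximum of size at least $s$. At that point $a=a^+$, so $A_a(\varphi_+-v)>0$. This is impossible at a positive maximum. The same argument applies to $\varphi_-+v$. Therefore

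$$\varphi_+-s\le v\le-\varphi_-+s. \tag{13}$$

### B.4. Hiding one sign in each cube

Let $e=(1,1,1)/\sqrt3$ and $e'=(1,-1,0)/\sqrt2$, and consider the shifted diagonal

$$\Gamma_z=\{z+1.04we'+\xi e:\ |\xi|\le\tfrac76\sqrt3\,\ell_J\}.$$

By Lemma 12(d), its open $0.02w$-neighbourhood lies in $Q_z$ and avoids all tubes. On that neighbourhood $\Delta v=4v$, and $|v|\le4h_J$ by (13). Since $w/\ell_J$ is an absolute constant, interior estimates give $|D^3v|\le Ch_J/\ell_J^3$ within $0.01w$ of $\Gamma_z$.

Both ends of $\Gamma_z$ are at distance $1.04w$ from $+$ corners, so $v\ge h_J/10$ there. Two interior points are at that distance from $-$ corners, so $v\le-h_J/10$ there. Hence $\partial_{ee}v(y_z)\ge ch_J/\ell_J^2$ at some $y_z\in\Gamma_z$. For a small absolute $c_1$, it follows that

$$\partial_{ee}v\ge c_1h_J/\ell_J^2\qquad\text{on }D_z=\mathbb B(y_z,c_1\ell_J), \tag{14}$$

and that $\mathbb B(y_z,3c_1\ell_J)$ lies within $0.01w$ of $\Gamma_z$.

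Fix a smooth bump $\zeta$ that is compactly supported in the open unit ball and equals one on $\mathbb B(0,1/2)$. Put

$$b_z(x)=\varepsilon_J\,\zeta\Big(\frac{x-y_z}{c_1\ell_J}\Big),\qquad v_\theta=v+\sum_z\theta_zb_z .$$

Let $a_\theta=a$ off the balls, and on $D_z$ let

$$a_\theta=\tfrac12I+\frac{\theta_z(2b_z-\frac12\Delta b_z)}{\partial_{ee}v_\theta}\,ee^\top .$$

By (7), $\varepsilon_J\le4c_2h_J$. For a small absolute $c_2$, (14) shows that the denominator is positive and that the fraction is at most $1/4$ in absolute value. Thus $a_\theta$ is a smooth policy. Substitution gives $A_{a_\theta}v_\theta+r=0$, so its value is $v_\theta$. Properties (i)–(iii) of Proposition 5 now hold by construction. ■

## Appendix C. Proof of Proposition 9, the descent

We choose the policy $a^0$ in (12). We first describe a history-dependent strategy, and then convert it into a smooth feedback policy.

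### C.1. A history-dependent strategy

Define a martingale $M$, started at $x_0$, in three phases.

1. Use action $I/2$ until $M$ hits $\mathbb B(0,w_0/100)$. Stop if it first leaves $\mathbb B(0,\ell/20)$. This phase succeeds with an absolute probability $p_1>0$.
2. Set $b=0\in\mathbb R^3$. For $t=3j+i-1=0,\dots,3J-1$, use action $u_i$ until coordinate $i$ hits $b_i\pm\frac35\ell_j$, and then replace $b_i$ by the value that was hit. Stop if either of the other coordinates moves by $w_t/100$ during the stage.
3. Now $b=z$ for some $z\in Z$. Use action $I/2$ until $M$ reaches the boundary of $\mathbb B(z,\ell_J/2)$, and stop.

Each coordinate is reset exactly to its label once every three stages. So $|M-b|_\infty\le w_t/10$ at the start of stage $t$. During the stage, $M$ stays within $w_t/5$ of the wire of colour $0$ and stage $t$ that is centred at $b$. Each end of this wire is chosen with conditional probability at most $0.51$.

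By the exponential tail of Brownian exit times, a stage lasts longer than $\sqrt K\ell_j^2$ with probability at most $Ce^{-c\sqrt K}$. By that time the slow coordinates have variance $\ell_j^2/\sqrt K$. A stage is therefore stopped early with probability at most $Ce^{-c\sqrt K}$. Since $J\le C\exp(10^{-4}\ell\sqrt K)$, phase 2 succeeds with probability at least $1/2$ when $\ell$ is small and $K$ is large.

Let $\sigma$ be the total running time. We record three properties.

**(P1)** $M$ stays at distance at least $w$ from the complement of the open set

$$G=\{|x|<3\ell\}\setminus\overline{\mathcal U^+\cup\mathcal U^-}.$$

In phase 1 this holds because all $\pm$ marks have absolute value at least $2\ell/15$. In phases 2 and 3 it follows from Lemma 12(a) and (d).

**(P2)** By Lemma 12(d), $M$ enters $Q'_z$ only after it has begun the last stage on the wire ending at $z$. That event has probability at most $0.51^{3J-1}\le2\cdot7^{-J}$. The expected time spent in $Q'_z$ is therefore at most $C7^{-J}\ell_J^2$.

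**(P3)** With probability at least $p_1/4$, the final state $M_\sigma$ lies on the boundary of some $\mathbb B(z,\ell_J/2)$, at distance at least $\ell_J/10$ from the line $z+\mathbb Re_3$. Indeed, phase 3 starts within $w$ of $z$, so its exit law is nearly uniform.

### C.2. Conversion to a feedback policy

Let $u(t)$ be the action used at time $t$. Let $\phi\ge0$ be a smooth radial mollifier of radius $w/100$. For a constant $\lambda>0$, to be taken very small, define smooth functions on $\mathbb T^3$ by

$$m(x)=\lambda+\mathbb E\int_0^\sigma\phi(x-M_t)\,dt,\qquad\nu(x)=\mathbb E\,\phi(x-M_\sigma),\qquad q=\nu/m,$$

$$a^0(x)=\frac1{m(x)}\Big(\frac\lambda2I+\mathbb E\int_0^\sigma u(t)\,\phi(x-M_t)\,dt\Big).$$

Then $a^0$ is a smooth policy, and it equals $I/2$ off $\mathcal U^0$. For smooth $f$, Itô's formula for $(\phi*f)(M_t)$, together with $\int\Delta f=0$, gives

$$\int\big(qf-\tfrac12a^0:D^2f\big)\,m\,dx=(\phi*f)(x_0). \tag{15}$$

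Let $Y$ be the diffusion with policy $a^0$ and initial density $\phi(\cdot-x_0)$. Let $\sigma'$ be the first ring of a clock with rate $q(Y_t)$. The rate $q$ is nonnegative and not identically zero, and the torus is compact. So for smooth $g$, the function $f(x)=\mathbb E_x\int_0^{\sigma'}g(Y_t)\,dt$ is the smooth solution of $qf-\frac12a^0:D^2f=g$. By (15), the occupation density of $Y$ up to $\sigma'$ is $m$. Consequently $Y_{\sigma'}$ has density $qm=\nu$.

For a closed set $F$ with closed $R$-neighbourhood $F^R$, where $R<1/4$, we have

$$P(Y\text{ hits }F\text{ by time }\sigma')\le\int_{F^R}\nu+\frac3{R^2}\int_{F^R}m. \tag{16}$$

Indeed, after $Y$ hits $F$, either the clock rings before $Y$ has moved distance $R$, or $Y$ moves that distance first. Optional stopping bounds the probability of the second case by $3R^{-2}$ times the expected time spent in $F^R$ before $\sigma'$.

Apply (16) to $F=G^c$ with $R=w/2$. By (P1), $Y$ leaves $G$ by time $\sigma'$ with probability at most $12\lambda/w^2$. This is less than $p_1/20$ for small $\lambda$.

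Next apply (16) to $F=\overline{Q_z}$ with $R=\ell_J/40$. By (P2), for small $\lambda$, $Y$ visits $\overline{Q_z}$ by time $\sigma'$ with probability at most $C7^{-J}$.

Let $\Lambda_z$ consist of the points of $\mathbb B(z,0.6\ell_J)$ at distance at least $\ell_J/20$ from $z+\mathbb Re_3$. Combine the last two bounds with (P3). With probability at least

$$p_1/5-C7^{-J}|S|, \tag{17}$$

up to time $\sigma'$ the process stays in $G$ and avoids all cubes indexed by $S$, and $Y_{\sigma'}\in\Lambda_z$ for some $z$. Necessarily $z\notin S$.

### C.3. Reaching a hidden ball

Remove from $Q_z$ the nine closed cylinders of radius $1.02w$ about the lines in Lemma 12(d). The remainder lies in $G$, and $Y$ has covariance $I/2$ there. After translation and rescaling by $\ell_J$, it is a fixed connected open set. It contains $\Lambda_z$ and the closed $0.01w$-neighbourhood of $\Gamma_z$ as fixed compact subsets, and $D_z$ is a ball of fixed radius inside the latter.

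Hence, from any point of $\Lambda_z$, the process hits $D_z$ before leaving this open set with probability at least an absolute $p_2>0$. By (17) and the strong Markov property, with probability at least $p_1p_2/5-C7^{-J}|S|$, the process $Y$ hits a ball before leaving $G$, and the first ball it hits has index outside $S$.

We now transfer this bound to the policy $a$. Our choice of $J$ and (7) give $h_J\ge0.4$. On halos of colour $0$, Lemma 14(iv) then gives $\varphi_\pm<-1$. Since $|v|\le1$, both cutoffs in (12) vanish there, so $a=a^0$. Elsewhere in $G$, both policies equal $I/2$. The two diffusions therefore agree until they leave $G$, and

$$\int P_x(\iota\in Z\setminus S)\,\phi(x-x_0)\,dx\ge p_1p_2/5-C7^{-J}|S| .$$

Finally, $a=I/2$ on a neighbourhood of $\mathbb B(x_0,w/100)$, and this neighbourhood meets no $D_z$. So $x\mapsto P_x(\iota\in Z\setminus S)$ is harmonic there. By the mean value property, the integral equals $P_{x_0}(\iota\in Z\setminus S)$. ■
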